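# Beyond Negative Curvature: Approximate Local Minimizers of Prescribed Radius for Partially Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directions of negative curvature lead to points that satisfy the second order necessary conditions. With a curvature tolerance $\varepsilon$ and an $L$-Lipschitz Hessian, these conditions control the objective only within a distance of order $\varepsilon/L$. We show how to obtain the same control on a Euclidean ball of any prescribed radius $r$. The objective must be bounded below and partially separable: an arbitrary quadratic plus element functions with $L$-Lipschitz Hessians, each acting on $q$ jointly normalized linear forms. Neither sparsity nor a bound on the Hessian is needed. The algorithm is deterministic, and its operation count is a fixed polynomial in the problem size and the usual second order iteration bound, multiplied by $\exp(O(q+qL^2r^2/\varepsilon^2))$. For fixed $q\ge3$, the exponent is optimal up to a constant factor under the Gap Exponential Time Hypothesis.

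## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=Q(x)+\sum_{i=1}^m f_i(U_ix), \tag{1}$$

where $Q$ is a given quadratic function, the $U_i$ are given $q\times n$ matrices, and the elements $f_i:\mathbb R^q\to\mathbb R$ are twice continuously differentiable. We write $g$ and $H$ for the gradient and Hessian of $f$. Vector norms are Euclidean, matrix norms are spectral, and the norm in $\mathbb R^q$ is written $|\cdot|$. Our standing assumptions are

$$\sum_{i=1}^m U_i^TU_i\preceq I,\qquad \|\nabla^2f_i(t)-\nabla^2f_i(t')\|\le L|t-t'|,\qquad \Delta:=f(x_0)-\inf f<\infty, \tag{2}$$

where $L>0$ is known and $x_0$ is the starting point. The first assumption is a normalization: dividing every $U_i$ by $\beta$, and rescaling the elements accordingly, multiplies $L$ by $\beta^3$. If each element reads at most $q$ variables and each variable occurs in at most $d_0$ elements, then $\beta=\sqrt{d_0}$ suffices. However, $Q$ and the $U_i$ may also be dense. Structure (1) is the partial separability of Griewank and Toint [11], which is common in the CUTE collection [2].

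McCormick [15] and Moré and Sorensen [16] used negative curvature to steer linesearch methods away from saddle points. Ferris, Lucidi and Roma [10] combined this idea with nonmonotone stabilization. As they explain, the reason for imposing second order conditions is to make it more likely that the computed point is a local minimizer. We ask what it costs to pursue that goal directly.

**Definition.** A point $x$ is an *$(r,\varepsilon,\tau)$-minimizer* if $\|g(x)\|\le\tau$ and

$$f(x+h)\ge f(x)+g(x)^Th-\varepsilon\|h\|^2\qquad\text{for all }\|h\|\le r. \tag{3}$$

Such a point is an exact global minimizer, on the ball of radius $r$ around it, of the perturbed function $y\mapsto f(y)-g(x)^Ty+\varepsilon\|y-x\|^2$. Two scale invariant quantities govern the problem:

$$\rho=\frac{Lr}{\varepsilon},\qquad T=1+\Delta\left(L^2\varepsilon^{-3}+L^{1/2}\tau^{-3/2}\right).$$

If $\rho\le3$, then (3) follows from $H(x)\succeq-\varepsilon I$, and $O(T)$ iterations of cubic regularization suffice [19]. For large $\rho$, condition (3) also restricts degenerate saddle points of every order, and it excludes local minimizers that have a much better point nearby.

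Known results for large $\rho$ are mostly negative. Testing local minimality is NP-hard [17]. Anandkumar and Ge [1] reach third order points in polynomial time under additional smoothness, and show that fourth order points are NP-hard to find. Cartis, Gould and Toint [5] bound the number of evaluations needed at any order, but their steps require the global solution of nonconvex polynomial subproblems. For partially separable problems, the bounds of Chen, Toint and Wang [6] concern evaluations and first order points. The closest general technique known to us is enumeration over a covering net, as used by Brandão and Harrow [3] for operator norms. In our setting it amounts to guessing which $O(\rho^2)$ elements move appreciably. This gives $m^{O(\rho^2)}$ cases, a polynomial whose degree grows with the radius and the accuracy.

We prove that, under (1) and (2), an $(r,\varepsilon,\tau)$-minimizer can be computed with

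$$T\cdot\mathrm{poly}(n,m)\cdot\exp\big(O(q(1+\rho^2))\big)$$

operations, where the polynomial and the implied constant are absolute. An operation is an exact arithmetic operation, comparison or square root, or an evaluation of one element with its first two derivatives. For fixed $q$, the cost is therefore polynomial in $n$, $m$ and $T$ up to $\rho=O(\sqrt{\log n})$. Under the Gap Exponential Time Hypothesis, both the order $\rho^2$ of the exponent and the threshold $\sqrt{\log n}$ are optimal, already for $q=3$.

The method discovers the elements that move in batches. Given a correct partial guess, it minimizes a convex model. The central fact is that the minimizer either gives descent, or produces a ranking of the elements in which the missing ones appear early. The splitting behind this fact is reminiscent of the dichotomy argument of Lions [13], and the counting of the ranking method of Kleitman and Winston [12]. The convex models use elementwise cubic regularization, in the spirit of [6, 19]. Searching a large neighborhood without brute force has a discrete counterpart on sparse graphs [9].

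Section 2 states the algorithm and the condition that its escape directions must satisfy. Section 3 gives the convergence and complexity results. Section 4, which contains the main argument, constructs the directions. Section 5 proves the lower bounds.

## 2 Minimization algorithm

We fix

$$\ell=\frac{\varepsilon}{585L},\qquad R=\max\{3,\ r/\ell\},\qquad \delta=\min\left\{\ell,\ \sqrt{\tau/(3L)}\right\},$$

and measure the departure of $f$ from its tangent plane at $y$ by

$$D_y(h)=\frac{f(y+\ell h)-f(y)-\ell g(y)^Th}{9L\ell^3}.$$

A vector $h$ is an *escape direction* at $y$ if

$$1\le\|h\|\le2R\qquad\text{and}\qquad D_y(h)\le-\|h\|^2. \tag{4}$$

The algorithm calls a procedure with the following property.

**Condition 1.** *Given $y$ with $H(y)\succeq-9L\ell I$, the procedure either returns an escape direction or reports failure. It reports failure only if*

$$D_y(h)\ge-65\|h\|^2\qquad\text{for all }\|h\|\le R. \tag{5}$$

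**Prescribed Radius Algorithm (PRA)**

**Data:** $x_0$, $L$, and positive $r,\varepsilon,\tau$.

**Step 1:** Set $k=0$.

**Step 2:** If $H(x_k)+L\delta I$ is not positive semidefinite, find $d_k$ with
$$\|d_k\|=\delta,\qquad g(x_k)^Td_k\le0,\qquad d_k^TH(x_k)d_k<-L\delta^3,$$
set $x_{k+1}=x_k+d_k$ and go to Step 5.

**Step 3:** Solve $(H(x_k)+2L\delta I)s_k=-g(x_k)$. If $\|s_k\|>\delta$, set $x_{k+1}=x_k+\delta s_k/\|s_k\|$ and go to Step 5.

**Step 4:** Call the escape procedure at $y_k=x_k+s_k$. If it reports failure, stop and return $y_k$. If it returns $h_k$, set $x_{k+1}=y_k+\ell h_k$.

**Step 5:** Increase $k$ by one and go to Step 2.

**Remark.** One Bunch–Parlett factorization [4] performs the test in Step 2 and supplies $d_k$, as in [10, 16]. Steps 2 and 3 are of a standard type; see Royer and Wright [21]. The new ingredient is Step 4.

## 3 Convergence analysis

**Lemma 3.1** *Assume (1) and (2).*

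(a) *Whenever Step 4 is reached, $f(y_k)\le f(x_k)$, $\|g(y_k)\|\le3L\delta^2$ and $H(y_k)\succeq-2L\delta I$.*

(b) *Every iteration that does not stop decreases $f$ by at least $L\delta^3/3$.*

**Proof** By (2), $\|H(x)-H(x')\|\le L\max_i|U_i(x-x')|\le L\|x-x'\|$. Hence the step of Step 2 changes $f$ by at most $-L\delta^3/2+L\delta^3/6$.

In Step 3 the matrix $P=H(x_k)+2L\delta I$ is positive definite. If $0<\alpha\le1$ and $\|\alpha s_k\|\le\delta$, then

$$f(x_k+\alpha s_k)-f(x_k)\le-\left(\alpha-\tfrac{\alpha^2}{2}\right)s_k^TPs_k-L\delta\|\alpha s_k\|^2+\tfrac L6\|\alpha s_k\|^3\le-\tfrac56L\delta\|\alpha s_k\|^2.$$

This proves (b) for Step 3 and the first claim of (a). If $\|s_k\|\le\delta$, then

$$\|g(y_k)\|\le\|g(x_k)+H(x_k)s_k\|+\tfrac L2\delta^2\le3L\delta^2,\qquad H(y_k)\succeq H(x_k)-L\delta I\succeq-2L\delta I.$$

Finally, (4) and $\delta\le\ell$ give

$$f(y_k+\ell h_k)-f(y_k)\le3L\ell^3\|h_k\|-9L\ell^3\|h_k\|^2\le-6L\delta^3.\qquad\square$$

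**Theorem 3.2** *Assume (1) and (2). With any escape procedure satisfying Condition 1, Algorithm PRA stops after $O(T)$ iterations at an $(r,\varepsilon,\tau)$-minimizer $x$ with $f(x)\le f(x_0)$. With the deterministic procedure of Section 4, it uses at most*

$$T\cdot\mathrm{poly}(n,m)\cdot\exp\big(C_0\,q(1+\rho^2)\big)$$

*operations, where $C_0$ and the polynomial are absolute.*

**Proof** By Lemma 3.1(a), the procedure is called only at points where Condition 1 applies. By Lemma 3.1(b), there are at most $1+3\Delta/(L\delta^3)=O(T)$ iterations, and $f$ never increases. The returned point has gradient norm at most $3L\delta^2\le\tau$ and satisfies (5). Since $65\cdot9L\ell=\varepsilon$ and $\ell R\ge r$, (5) implies (3). The operation count follows from Proposition 4.6 and $R=\max\{3,585\rho\}$. □

When the level set $\Omega_0=\{x:f(x)\le f(x_0)\}$ is compact, as assumed in [10], there are two further consequences.

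**Corollary 3.3** *Assume (1) and (2), and let $\Omega_0$ be compact.*

(a) *Fix $r$, and run PRA repeatedly, each time from the previous output, with $\varepsilon$ and $\tau$ tending to zero. Every limit point of the outputs minimizes $f$ on the ball of radius $r$ around it. In particular, it is a local minimizer.*

(b) *Given $\eta>0$ and an upper bound $r$ on the diameter of $\Omega_0$, take $\varepsilon=\eta/(2r^2)$ and $\tau=\eta/(2r)$. Then PRA returns $x$ with $f(x)\le\min f+\eta$, and the exponential factor in its cost is $\exp(O(q+qL^2r^6/\eta^2))$.*

**Proof** For (a), pass to the limit in (3). For (b), the output and a global minimizer both lie in $\Omega_0$, so (3) gives $\min f\ge f(x)-\tau r-\varepsilon r^2$. □

## 4 Computation of the escape directions

Throughout this section we assume (1) and (2), and fix $y$ such that $A:=H(y)/(9L\ell)\succeq-I$. We write $D$ for $D_y$. By (2),

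$$\sum_i|U_ih|^2\le\|h\|^2,\qquad\Big\|\sum_iU_i^Ta_i\Big\|^2\le\sum_i|a_i|^2,$$

and these two inequalities are used without further comment.

### Removing the small displacements

Let $\psi_i(t)$ be the remainder in the second order Taylor expansion of $t\mapsto f_i(U_iy+\ell t)$ at $0$, divided by $9L\ell^3$. Then

$$D(h)=\tfrac12h^TAh+\sum_i\psi_i(U_ih),$$

with $\|\nabla^2\psi_i(t)\|\le|t|/9$, $|\nabla\psi_i(t)|\le|t|^2/18$ and $|\psi_i(t)|\le|t|^3/54$.

Let $\vartheta(\xi)=10\xi^3-15\xi^4+6\xi^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$, with $0\le\vartheta'\le2$ and $|\vartheta''|\le6$. Put $\chi(t)=\vartheta(|t|/3-1)$, so that $|\nabla\chi(t)|\le4/|t|$ and $\|\nabla^2\chi(t)\|\le24/|t|^2$. By the product rule, the functions $\varphi_i=\chi\psi_i$ satisfy

$$\varphi_i(t)=0\ \text{ for }|t|\le3,\qquad\|\nabla^2\varphi_i(t)\|\le|t|,\qquad|\varphi_i(t)-\psi_i(t)|\le|t|^2/9. \tag{6}$$

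It follows that $|\nabla\varphi_i(t)|\le|t|^2/2$, that $|\varphi_i(t)|\le|t|^3/6$, and that

$$\varphi_i(t-u)\le\varphi_i(t)-\nabla\varphi_i(t)^Tu+\tfrac12|t||u|^2+\tfrac16|u|^3. \tag{7}$$

We shall compare $D$ with

$$\Psi(h)=\tfrac12h^T(A+128I)h+\sum_i\varphi_i(U_ih).$$

By (6),

$$\big|\Psi(h)-D(h)-64\|h\|^2\big|\le\|h\|^2/9. \tag{8}$$

### The procedure

Every point of $\mathbb R^q$ is within $1/2$ of the lattice $\Lambda=q^{-1/2}\mathbb Z^q$. A *guess* is a nonzero vector $a=(a_1,\dots,a_m)\in\Lambda^m$ with $\|a\|^2\le2R^2$. Its block $a_i$ is a tentative value of $U_ih$.

Given a guess and a number $\lambda\ge0$, set $B=A+(128+\lambda)I$ and $\mu=127+\lambda$, so that $B\succeq\mu I$. Define the strongly convex model

$$W(h)=\tfrac12h^TBh+\sum_iw_i(U_ih),\qquad w_i(p)=\nabla\varphi_i(a_i)^Tp+\tfrac12|a_i||p-a_i|^2+\tfrac13|p-a_i|^3.$$

**Escape procedure**

**Data:** $y$, $R$.

**Step 1:** Visit each pair $(\lambda,a)$ in which $\lambda\in[0,R/2]$ is a multiple of $1/R$ and $a$ is a guess with a single nonzero block, of norm at least $1$. A visit consists of Steps 2–4. If no visit halts the procedure, report failure.

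**Step 2:** Compute $h$ with $\|\nabla W(h)\|\le1/R$. If $h$ satisfies (4), return it and halt.

**Step 3:** Put $p_i=U_ih$, $S_i=|a_i|+|p_i-a_i|$ and $C=B+\sum_iS_iU_i^TU_i$. Solve
$$Cv^1=\mu h,\qquad Cv^2=\mu\sum_iU_i^Ta_i.$$
Give the elements the ranks $1,\dots,m$ in nonincreasing order of the scores
$$\omega_i=|p_i|^2+|U_iv^1|^2+|U_iv^2|^2.$$

**Step 4:** Visit $(\lambda,a+b)$ for every nonzero $b\in\Lambda^m$ such that:

(a) $b_i=0$ whenever $a_i\ne0$, and $\|a+b\|^2\le2R^2$;

(b) $\|b\|\le\|a\|$, or $b$ has a single nonzero block;

(c) every element with $b_i\ne0$ has rank at most $16R^4\min\{\|a\|^2,\|b\|^2\}/\|a\|^4$.

### Correctness

We begin with estimates for a single element, omitting its index.

**Lemma 4.1** *Let $t,a,p\in\mathbb R^q$. Put $u=t-p$, $S=|a|+|p-a|$ and*

$$z=\nabla\varphi(a)-\nabla\varphi(t)+S(t-a),\qquad\gamma=\varphi(t)-\varphi(p)-\varphi(u)-\nabla w(p)^Tu.$$

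*Then*

$$\nabla w(p)=\nabla\varphi(t)+z-Su. \tag{9}$$

(a) *Suppose that either $|t|>3$ and $|t-a|\le1/2$, or $|t|\le3$ and $a=0$. Then*
$$\gamma\ge-5(|a|^2+|p|^2),\qquad|z|\le5(|a|^2+|p|^2)^{1/2}.$$

(b) *Suppose that $|t|>3$ and $a=0$. Then*
$$\gamma\ge-2|t|^2|p|,\qquad|z|\le\tfrac12|t|^2(1+|p|).$$

**Proof** Identity (9) follows from $\nabla w(p)=\nabla\varphi(a)+S(p-a)$.

First let $|t|>3$ and $|t-a|\le1/2$. Then $S\ge|a|>5/2$ and $|t|+|u|-1\le S\le2|a|+|p|$. By (6),

$$|z|\le\tfrac12\left(|a|+\tfrac12\right)+\tfrac12S\le2S\le4|a|+2|p|,$$

which implies the bound on $z$. By (7) and (9),

$$\gamma\ge\left(S-\tfrac12|t|-\tfrac13|u|\right)|u|^2-|z||u|\ge\tfrac14S|u|^2-2S|u|\ge-4S.$$

Since $|a|>2$, we have $4S\le8|a|+4|p|\le4|a|^2+2|a||p|\le5|a|^2+|p|^2$.

Now let $a=0$, so that $\nabla w(p)=|p|p$ and $z=|p|t-\nabla\varphi(t)$. Applying (7) to $\varphi(t-p)$ gives

$$\gamma\ge\nabla\varphi(t)^Tp-\tfrac32|t||p|^2+\tfrac23|p|^3.$$

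If $|t|\le3$, then $\nabla\varphi(t)=0$, so $\gamma\ge-\frac92|p|^2$ and $|z|\le3|p|$. This completes (a). If $|t|>3$, then (b) follows from $|\nabla\varphi(t)|\le|t|^2/2$, from $|t|\le|t|^2/2$, and from

$$\tfrac32|t||p|^2\le\tfrac23|p|^3+\tfrac{27}{32}|t|^2|p|.\qquad\square$$

For the next two lemmas, suppose that (5) is false. Let $h_*$ be a global minimizer of $\Psi$ on the ball $\|h\|\le R$, and put $t_i=U_ih_*$. By (8), $\Psi(h_*)<0$. Call element $i$ *large* if $|t_i|>3$. Some element is large, for otherwise $\Psi(h_*)=\frac12h_*^T(A+128I)h_*\ge0$.

There is a multiplier $\lambda_*\ge0$ such that

$$(A+(128+\lambda_*)I)h_*+\sum_iU_i^T\nabla\varphi_i(t_i)=0.$$

Taking the inner product with $h_*$ gives $\lambda_*\|h_*\|^2\le\frac12\sum_i|t_i|^3\le\frac R2\|h_*\|^2$. Thus one of the values $\lambda$ in Step 1 is within $1/R$ of $\lambda_*$. We fix this value, for which

$$Bh_*+\sum_iU_i^T\nabla\varphi_i(t_i)=\zeta_*,\qquad\|\zeta_*\|\le1. \tag{10}$$

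For each large element choose $\bar t_i\in\Lambda$ with $|\bar t_i-t_i|\le1/2$. Then

$$\tfrac56|t_i|\le|\bar t_i|\le\tfrac76|t_i|. \tag{11}$$

Call $a$ *correct* if $a_i=\bar t_i$ on some nonempty set of large elements and $a_i=0$ elsewhere. By (11), a correct vector is a guess. The large elements with $a_i=0$ are *missing*, and we denote their set by $\mathcal M$.

The next lemma is the heart of the argument. If the missing elements receive little weight from the scores, then $h_*$ splits into the computed vector $h$ and a nearly orthogonal remainder, and $\Psi$ is nearly superadditive on this splitting. The optimality of $h_*$ then forces $h$ to give descent by itself.

**Lemma 4.2** *Consider a visit to $(\lambda,a)$ with $a$ correct. Either the computed vector $h$ is an escape direction, or*

$$\sum_{i\in\mathcal M}|t_i|^2\omega_i>\frac{\|a\|^2}{4R^2}\sum_{i=1}^m\omega_i. \tag{12}$$

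**Proof** Assume that (12) fails. Put

$$\sigma=\|a\|^2,\qquad N=\|h\|^2,\qquad Z=\sigma+N,\qquad h'=h_*-h,$$

and note that $25/4<\sigma\le2R^2$. Since $C\succeq\mu I$, we have $\|v^1\|^2\le N$ and $\|v^2\|^2\le\sigma$. Hence $\sum_i\omega_i\le2Z$. The failure of (12) and the Cauchy–Schwarz inequality give

$$\sum_{i\in\mathcal M}|t_i|^2\omega_i\le\frac{\sigma Z}{2R^2}\le Z,\qquad\sum_{i\in\mathcal M}|t_i|^2\sqrt{\omega_i}\le R\left(\frac{\sigma Z}{2R^2}\right)^{1/2}\le Z. \tag{13}$$

Let $u_i=U_ih'$, $z_i$ and $\gamma_i$ be the quantities of Lemma 4.1 for $(t_i,a_i,p_i)$. Part (b) of that lemma applies on $\mathcal M$, and part (a) applies elsewhere.

*Near orthogonality.* Let $\zeta=\nabla W(h)$, that is,

$$Bh+\sum_iU_i^T\nabla w_i(p_i)=\zeta,\qquad\|\zeta\|\le1/R. \tag{14}$$

Subtracting (14) from (10) and using (9), we obtain

$$Ch'=\sum_iU_i^Tz_i+\zeta_*-\zeta.$$

Take the inner product with $v\in\{v^1,v^2\}$. We have $\|v\|\le\sqrt Z$, and both $|U_iv|$ and $|p_i|$ are at most $\sqrt{\omega_i}$. Lemma 4.1 and (13) therefore yield

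$$|v^TCh'|\le5Z+\tfrac12\sum_{i\in\mathcal M}|t_i|^2(\sqrt{\omega_i}+\omega_i)+2\sqrt Z\le7Z.$$

By the definitions of $v^1$ and $v^2$, this says that

$$|h^Th'|\le\frac{7Z}{\mu},\qquad\Big|\sum_ia_i^Tu_i\Big|\le\frac{7Z}{\mu}. \tag{15}$$

*The sizes of $h$ and $h'$.* If $a_i\ne0$, then $a_i^Tt_i\ge|a_i|(|a_i|-\frac12)\ge\frac45|a_i|^2$. As $\mu\ge127$,

$$\tfrac45\sigma\le\sum_ia_i^Tp_i+\sum_ia_i^Tu_i\le\tfrac12Z+\tfrac1{10}Z.$$

Thus $\sigma\le3N$, which gives $N>1$ and $Z\le4N$. By (15), $|h^Th'|\le28N/127<N/2$. Consequently

$$\|h'\|^2=\|h_*\|^2-N-2h^Th'\le R^2,\qquad R\|h\|\ge h^Th_*=N+h^Th'\ge N/2.$$

Hence $1\le\|h\|\le2R$. Moreover $h'$ lies in the ball, so $\Psi(h')\ge\Psi(h_*)$.

*The value at $h$.* Expanding the quadratic term, and then using (14),

$$\begin{aligned}\Psi(h_*)-\Psi(h)-\Psi(h')&=h^T(B-\lambda I)h'+\sum_i\big[\varphi_i(t_i)-\varphi_i(p_i)-\varphi_i(u_i)\big]\\&=\zeta^Th'-\lambda h^Th'+\sum_i\gamma_i.\end{aligned}$$

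The first term is at least $-1$. The second is at least $-7Z$, by (15) and $\lambda\le\mu$. The sum is at least $-5Z-2Z$, by Lemma 4.1 and (13). Since $\Psi(h')\ge\Psi(h_*)$, it follows that

$$\Psi(h)\le14Z+1\le15Z\le60N.$$

By (8), $D(h)\le60N-64N+N/9\le-N$. Thus $h$ satisfies (4). □

**Lemma 4.3** *If a visit to $(\lambda,a)$ with $a$ correct does not halt in Step 2, then Step 4 admits a vector $b$ for which $a+b$ is correct.*

**Proof** Number the elements by rank, and put $\omega_{m+1}=0$ and $\sigma=\|a\|^2$. Let $E_j$ be the sum of $|t_i|^2$ over the missing elements $i\le j$. Summation by parts turns (12) into

$$\sum_{j=1}^m(\omega_j-\omega_{j+1})\left(E_j-\frac{j\sigma}{4R^2}\right)>0.$$

Hence $E_j>j\sigma/(4R^2)$ for some $j$. Let $\bar b$ equal $\bar t_i$ on the missing elements $i\le j$, and zero elsewhere. We have $E_j\le R^2$, and $E_j\le2\|\bar b\|^2$ by (11). Since $\sigma\le2R^2$,

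$$j\le\frac{4R^4}{\sigma},\qquad j\le\frac{8R^2\|\bar b\|^2}{\sigma}\le\frac{16R^4\|\bar b\|^2}{\sigma^2}. \tag{16}$$

If $\|\bar b\|^2\le\sigma$, take $b=\bar b$. Requirement (c) is then the second bound in (16).

Suppose instead that $\|\bar b\|^2>\sigma$. If some block of $\bar b$ has squared norm at least $\sigma/2$, let $b$ consist of that block alone. Otherwise, collect blocks of $\bar b$ one at a time until $\sigma/2\le\|b\|^2\le\sigma$. In both cases $\min\{\sigma,\|b\|^2\}\ge\sigma/2$, so (c) follows from the first bound in (16).

In every case $a+b$ is correct, and requirements (a) and (b) hold by construction. □

### Cost

Requirement (c) becomes more restrictive as the guess grows. Adding one unit to a guess that already has a fraction $\xi$ of the maximal size costs a factor $O(\xi^{-2})$ in the number of choices. Since $\log(1/\xi)$ is integrable on $(0,1)$, the total is singly exponential.

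**Lemma 4.4** *For each $\lambda$, the procedure makes at most $m\exp(16qR^2)$ visits.*

**Proof** Define the *size* of $a\in\Lambda^m$ as the integer $q\|a\|^2$, and put $\kappa=2qR^2$. Every visited guess has size between $q$ and $\kappa$. Sizes add in Step 4, because the supports are disjoint.

An integer vector with squared norm $\nu'$ has $\ell_1$-norm at most $\nu'$. Splitting it into positive and negative parts shows that in dimension $J$ there are at most

$$\binom{2J+\nu'}{\nu'}\le\big(e(1+2J/\nu')\big)^{\nu'} \tag{17}$$

such vectors. For $J=q\le\nu'$, the binomial coefficient is also at most $8^{\nu'}$.

We claim that, at a guess of size $\nu$, the number of admissible $b$ of size $\nu'\le\kappa-\nu$ is at most

$$\prod_{j=\nu+1}^{\nu+\nu'}(10\kappa/j)^2. \tag{18}$$

Suppose $\nu'\le\nu$. Requirement (c) confines $b$ to at most $4\kappa^2\nu'/\nu^2$ scalar coordinates. By (17), there are at most $(9e\kappa^2/\nu^2)^{\nu'}\le(5\kappa/\nu)^{2\nu'}$ choices. This is at most (18), because every $j$ in the product is at most $2\nu$.

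Suppose $\nu'>\nu$. Then $b$ has one nonzero block, with at most $4\kappa^2/\nu$ possible positions and $8^{\nu'}$ possible values. The product (18) is at least $100^{\nu'}\kappa^2/(4\nu^2)$. The claim follows from $16\nu\le12.5^{\nu+1}$.

Step 1 has at most $m8^{\nu_0}\le m\prod_{j\le\nu_0}(10\kappa/j)^2$ guesses of size $\nu_0$. Each visit is reached through an increasing sequence of sizes, and there are at most $2^\kappa$ such sequences. For a fixed sequence, the bounds (18) multiply, and the number of visits is at most

$$m\prod_{1\le j\le\kappa}(10\kappa/j)^2\le m(10e)^{2\kappa}.$$

The total is at most $m(200e^2)^\kappa\le me^{8\kappa}$. □

**Lemma 4.5** *The vector $h$ in Step 2 can be computed with $O(R^2\log R)$ linear solves, regardless of $\|A\|$.*

**Proof** Write $\Phi(h)=\sum_iw_i(U_ih)$. Since $|\nabla w_i(0)|\le\frac52|a_i|^2$, we have $\|\nabla W(0)\|\le5R^2$. The minimizer $\bar h$ of $W$ therefore satisfies $\|\bar h\|\le5R^2/\mu\le R^2/2$.

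Let $\beta=4R^2$. We have $0\preceq\nabla^2w_i(p)\preceq(3|a_i|+2|p|)I$ and $R\ge3$. Hence $0\preceq\nabla^2\Phi\preceq\beta I$ on the ball with center $\bar h$ and radius $\|\bar h\|$. On that ball the map $h\mapsto\beta h-\nabla\Phi(h)$ is nonexpansive. The iteration

$$h^+=(B+\beta I)^{-1}(\beta h-\nabla\Phi(h)),$$

started at $0$, thus stays in the ball, and each step multiplies the distance to $\bar h$ by at most $\beta/(\beta+1)$. Finally,

$$\nabla W(h^+)=(\beta h-\nabla\Phi(h))-(\beta h^+-\nabla\Phi(h^+)),$$

so $\|\nabla W(h^+)\|\le\beta\|h-h^+\|$. This falls below $1/R$ within $O(R^2\log R)$ iterations. □

**Proposition 4.6** *The escape procedure satisfies Condition 1 and uses at most $\mathrm{poly}(n,m,q,R)\exp(16qR^2)$ operations.*

**Proof** Any returned vector has been tested against (4). Suppose that (5) is false and that the procedure reports failure. Step 1 visits the value $\lambda$ of (10) together with a correct guess that has one nonzero block. By Lemma 4.3, each visit to a correct guess with this $\lambda$ leads to a visit to a correct guess with fewer missing elements. This cannot continue indefinitely, a contradiction.

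There are at most $R^2$ values of $\lambda$, and Lemma 4.4 bounds the visits for each. To list the vectors $b$, we enumerate the integer vectors counted in (17) and discard those that are not admissible. The count in Lemma 4.4 also covers these discarded candidates. By Lemma 4.5, the remaining work in a visit is polynomial in $n$, $m$, $q$ and $R$. □

## 5 Lower bounds

We use the Gap Exponential Time Hypothesis of Dinur [8] and of Manurangsi and Raghavendra [14]. The form below, with bounded occurrences, is obtained by the standard reduction of [20].

**Gap-ETH.** *There are constants $c_0,\gamma_0>0$ and $d_0$ with the following property. Consider 3-CNF formulas in $n_0$ variables, each occurring in at most $d_0$ clauses. No algorithm running in time $O(2^{c_0n_0})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\gamma_0n_0$ clauses.*

The hypothesis is usually made for Turing machines. Our reduction uses piecewise polynomials with rational coefficients. It applies both to Turing machines and to the arithmetic model of Theorem 3.2, provided the hypothesis is made for the model in question.

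**Theorem 5.1** *Assume Gap-ETH, and consider problems satisfying (1) and (2) with $q=3$.*

(a) *There is $c>0$ such that no algorithm computes an $(r,\varepsilon,\tau)$-minimizer in time $\mathrm{poly}(n,m,T)\exp(c\rho^2)$.*

(b) *If $\bar\rho(n)/\sqrt{\log n}\to\infty$, no algorithm computes one in time $\mathrm{poly}(n,m,T)$ for all instances with $\rho\le\bar\rho(n)$.*

**Proof** Given a formula, associate $1-\vartheta(x_j)$ with the positive literal of variable $j$, and $\vartheta(x_j)$ with its negation. For a clause $K$, let $P_K(x)$ be the product of these factors over its literals. Define

$$f(x)=\sum_KP_K(x)+\sum_{j=1}^{n_0}\operatorname{dist}(x_j,[0,1])^3,\qquad x_0=0.$$

Each term reads at most three variables and has a Lipschitz Hessian, with an absolute constant. Each variable occurs in at most $d_0+1$ terms. After normalization, (2) therefore holds with $L$ depending only on $d_0$, and $m,\Delta=O(n_0)$.

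Set each variable $j$ to true independently with probability $\vartheta(x_j)$. The expected number of violated clauses is $\sum_KP_K(x)$. Hence, if every assignment violates at least $\gamma_0n_0$ clauses, then $f\ge\gamma_0n_0$ everywhere.

We may take $\gamma_0$ rational. Let $\tau=1$, $\varepsilon=\gamma_0/18$, and let $r$ be an integer between $2\sqrt{n_0}$ and $3\sqrt{n_0}$. Suppose the formula is satisfiable, and let $x$ be an $(r,\varepsilon,\tau)$-minimizer. If $x_j\notin[0,1]$, then $|g_j(x)|=3\operatorname{dist}(x_j,[0,1])^2$. Thus $x\in[-1,2]^{n_0}$. A satisfying $0$–$1$ vector is therefore within distance $r$ of $x$, and $f$ vanishes there. By (3),

$$f(x)\le\tau r+\varepsilon r^2\le3\sqrt{n_0}+\gamma_0n_0/2<\gamma_0n_0$$

for large $n_0$. So the value $f(x)$ distinguishes the two kinds of formula. Since $T=O(n_0)$ and $\rho^2=O(n_0)$, this proves (a).

For (b), fix $\eta>0$ and add variables on which $f$ does not depend, until $n=\lceil2^{\eta n_0}\rceil$. For large $n_0$ we have $\rho\le\bar\rho(n)$. A polynomial algorithm would then take time $2^{O(\eta n_0)}$, which contradicts Gap-ETH for small $\eta$. □

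Rescaling $x$ and $f$ preserves $\rho$ and $T$. Hence part (a) also holds with $L$ and $r$ of constant order and $\varepsilon\to0$.

The exponential dependence on $q$ cannot be removed either. This requires no hypothesis, and follows from the classical hidden well argument [18].

**Proposition 5.2** *There is an absolute constant $\rho_0$ such that, if $\rho>\rho_0$, every deterministic algorithm that accesses the elements only through evaluations and computes an $(r,\varepsilon,\tau)$-minimizer needs at least $2^q-1$ evaluations on some problem satisfying (1) and (2) with $n=q$, $m=1$ and $\Delta\le Lr^3$.*

**Proof** Take $Q=0$ and $U_1=I$, and answer all queries as for $f=0$. Suppose the algorithm returns $x$ after fewer than $2^q-1$ evaluations. By comparing volumes, some point $x'$ within distance $r$ of $x$ is farther than $r/2$ from $x$ and from every query.

The function $G(y)=-\max\{0,1-\|y\|^2\}^3$ has a $c_1$-Lipschitz Hessian for an absolute constant $c_1\ge1$. Therefore

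$$f(y)=\frac{Lr^3}{8c_1}\,G\big(2(y-x')/r\big)$$

satisfies (2) and agrees with all the answers. We have $f(x)=0$, $g(x)=0$ and $f(x')=-Lr^3/(8c_1)$. This contradicts (3) if $\rho>8c_1$. □

## 6 Conclusions

For partially separable functions satisfying (2), the guarantee given by directions of negative curvature can be extended from radius $O(\varepsilon/L)$ to any radius $r$. The exponential part of the cost depends only on $Lr/\varepsilon$ and on the element dimension $q$. For given values of these, it is independent of the number of variables, the number of elements and the conditioning of the quadratic part. For fixed $q\ge3$ the exponent has the optimal order under Gap-ETH.

The result is a complexity theorem. Its constants are very large, it assumes exact arithmetic and a known $L$, and we have not tested the method numerically. Each visit needs only a convex minimization and two further linear solves, so a truncated search may be worth trying when a curvilinear method such as that of [10] stalls. It remains open whether the product $q\rho^2$ is necessary when both factors grow, and whether the method extends to problems with inequality constraints, such as the bound constrained problems treated by LANCELOT [7].
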